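# On the exact convergence rates of regularized ranking and regression, and the gap between them

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized least squares ranking and kernel regression estimate the same function from the same data, and experiments have suggested that their convergence rates may differ. We determine when and by how much they do. For kernels with polynomially decaying eigenvalues we find the exact rate exponent of both methods for each individual target, and the exact set of pairs of exponents that occur. Ranking can be polynomially faster. It can also be polynomially slower, owing to a saturation that no increase of the qualification removes. Both effects are governed by the smoothness $s$ of the constant function: if the rates differ, the slower one corresponds to smoothness $s+k$ for regression, or $\max\{s,1-s\}+k$ for ranking, with an integer $k\ge0$. We also construct a method that is free of both obstructions. In a simple recommender model, both separations are proved for the pairwise misranking error itself.

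*Keywords:* Ranking, regression, source condition, saturation, rank-one perturbation

## 1. Introduction

A ranking function can be learned from rated examples in two ways. One may fit the ratings by regression and sort the inputs by the fitted values. Or one may fit the differences of ratings over all pairs of examples, as in magnitude-preserving ranking [1]. The theory of the second approach should explain what is gained by working with pairs.

Kriukova, Pereverzyev and Tkachenko [2] placed least squares ranking within the general regularization scheme. In their experiments, as in those of [1], ranking performed better than regression with the same kernel. They suggested [2, Section 2] that the two methods may converge at different rates, despite having the same target.

The available error bounds cannot decide this. Bounds for ranking, and for the equivalent regression with a free offset, are formulated through a centered covariance operator [2, 3, 4, 5]. Bounds for regression use the uncentered operator [6, 7, 8]. The best bounds of the two kinds look alike, but they concern different classes of targets. The two operators differ by a term of rank one, so one might expect the distinction to be harmless.

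The present study shows that it is not. Let the eigenvalues of the kernel decay as $j^{-b}$, and let $m^{-\alpha^{\rm rank}}$ and $m^{-\alpha^{\rm reg}}$ be the best rates of the two methods for the excess ranking risk. Under the assumptions of Section 2 we prove the following.

- Apart from the usual ceiling set by the qualification, the only relation between the exponents is $\alpha^{\rm rank}\ge\min\{\alpha^{\rm reg},b/(b+1)\}$. Every pair allowed by it occurs.
- For a given kernel and input distribution under which the constant function has a definite smoothness $s$, the exponents can differ only if the smaller one belongs to an explicit discrete set.
- Among the targets whose smoothness in the usual sense exceeds $\max\{s,1-s\}$, all but a hyperplane make ranking saturate at that level, even with spectral cut-off.
- Regressing the constant label 1 alongside the true labels recovers the whole advantage of pairs. The resulting method can be polynomially faster than both ranking and regression.

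Section 2 fixes the setting and reviews earlier work. Section 3 contains the theorems and their proofs. Section 4 illustrates them, in particular for the misranking error reported in [1, 2].

## 2. Problem Setting and Previous Work

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times[-M,M]$, with marginal $\rho_X$ and target $f_\rho(x)=\mathbb E[y|x]$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(X,\rho_X)$, $\mathbf 1$ for the constant function, and $Pf=f-\langle f,\mathbf 1\rangle\mathbf 1$. The ranking risk $\mathcal E(f)=\mathbb E\,(y-y'-f(x)+f(x'))^2$ satisfies
$$\mathcal E(f)-\mathcal E(f_\rho)=2\|P(f-f_\rho)\|^2.\tag{1}$$

Let $K$ be a bounded measurable kernel with separable reproducing kernel Hilbert space $\mathcal H_K$. Put
$$T_{\mathbf x}=\frac1m\sum_iK_{x_i}\otimes K_{x_i},\qquad k_{\mathbf x}=\frac1m\sum_iK_{x_i},\qquad d_{\mathbf z}=\frac1m\sum_iy_iK_{x_i},\qquad \bar y=\frac1m\sum_iy_i.$$
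The regression algorithms of [6] and the ranking algorithms of [2] are
$$f^{\rm reg}_{\mathbf z}=g_\lambda(T_{\mathbf x})d_{\mathbf z},\qquad f^{\rm rank}_{\mathbf z}=g_\lambda(T_{\mathbf x}-k_{\mathbf x}\otimes k_{\mathbf x})(d_{\mathbf z}-\bar yk_{\mathbf x}).\tag{2}$$

Let $\omega_\lambda(t)=1-tg_\lambda(t)$. By the family of *qualification $p\in\mathbb N$* we mean the $p$ times iterated Lavrentiev scheme, $\omega_\lambda(t)=(\lambda/(t+\lambda))^p$. For $p=1$, (2) gives kernel ridge regression and the algorithm of [1]. A family has *qualification $p=\infty$* if $|g_\lambda|\le\gamma/\lambda$ and $|\omega_\lambda(t)|\le\gamma_q(\lambda/(t+\lambda))^q$ for all $q\in\mathbb N$. Spectral cut-off and Landweber iteration are examples. In all cases $|g_\lambda(t)|\le C/(t+\lambda)$.

For $\bullet\in\{{\rm reg},{\rm rank}\}$ let
$$\mathcal R^\bullet(\lambda)=\mathbb E\big[\mathcal E(f^\bullet_{\mathbf z})-\mathcal E(f_\rho)\,\big|\,\mathbf x\big].$$
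A *parameter choice* is a deterministic sequence $\lambda_m\in(0,1]$ that is $O(m^{-\delta})$ for some $\delta>0$. It may depend on $\rho$. Its *exponent* is the supremum of all $\alpha$ with $\mathcal R^\bullet(\lambda_m)=O_P(m^{-\alpha})$. The supremum of the exponents of all parameter choices is denoted by $\alpha^\bullet$.

We use three assumptions.

**(A1)** ${\rm Var}(y|x)\ge\sigma^2>0$, the target is not constant, and $\mathbf 1$ and $f_\rho$ belong to the closure $\mathcal L$ of $\mathcal H_K$ in $L_2(X,\rho_X)$.

The operator $Tf=\int K(\cdot,x)f(x)\,d\rho_X(x)$ is positive and injective on $\mathcal L$. The same holds for $L=PTP$ on $P\mathcal L$, which is the $L_2$ version of the operator of [2, 3].

**(A2)** The eigenvalues of $T$ satisfy $\mu_j=j^{-b+o(1)}$ with $1<b<\infty$.

**(A3)** For some $a\in(0,1]$ and all $h\in\mathcal H_K$, $c\in\mathbb R$, $\mu\in(0,1]$,
$$\|h+c\|_\infty^2\le C\mu^{-a}\big(\|h+c\|^2+\mu\|h\|_K^2\big).$$

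This embedding condition, of the kind used in [8], always holds with $a=1$. Smaller values of $a$ will be needed only for rough targets.

For a bounded positive injective operator $A$, let $E_A(\lambda)$ be its spectral projection onto $(0,\lambda]$. The *index* of a vector $v$ is
$$\iota_A(v)=\sup\{r\ge0:v\in{\rm Ran}\,A^r\}=\liminf_{\lambda\to0}\frac{\log\|E_A(\lambda)v\|}{\log\lambda}\in[0,\infty].\tag{3}$$
For $v\ne0$ and real $q>0$,
$$\liminf_{\lambda\to0}\frac{\log\|\lambda^q(A+\lambda)^{-q}v\|}{\log\lambda}=\min\{\iota_A(v),q\},\tag{4}$$
and this is a limit whenever (3) is. These standard facts follow by splitting the spectrum dyadically. In particular, the norm in (4) is at least $c\max\{\|E_A(\lambda)v\|,\lambda^q\}$ and at most $C\sum_{j\ge0}2^{-jq}\|E_A(2^j\lambda)v\|$.

By (3), the index of a sum is at least the smaller of the two indices, with equality if they differ. Also $\iota_A(\pi(A)v)=\iota_A(v)+k$ if the polynomial $\pi$ vanishes at $0$ to order exactly $k$. We put
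$$r^{\rm reg}=\iota_T(f_\rho),\qquad r^{\rm rank}=\iota_L(Pf_\rho),\qquad \Phi(r)=\frac{2rb}{2rb+1},\qquad\Phi(\infty)=1.$$
The source condition $f_\rho\in W_{r,R}$ of [2, 3] implies $r^{\rm rank}\ge r+\frac12$.

For regression, the exponent $\Phi(r)$ is well known as a minimax rate [7, 8], and two-sided bounds for individual targets appear in [9, 10]. Our Theorem 5 is a result of the latter type, proved for both methods at once. The main novelty is the comparison in Theorem 8. An earlier comparison of the two methods [11] rests on the constants in upper bounds.

Several older ideas are related to ours. Boundary behavior limits the rates of smoothing splines [12], and adding a few functions to a series estimator can repair such a loss [13]. Section 4.1 recovers an effect of this kind as a special case. Critical indices for subspaces of codimension one occur in interpolation theory [14]. The resolvent identities below are classical in the theory of rank-one perturbations [15], and Krylov spaces are used for low-rank updates of matrix functions in [16]. Linear aggregation of regularized rankers was proposed in [17].

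## 3. Ranking and regression within the general regularization scheme

We rely on two known results.

**Proposition 1** ([18], Lemma 1). *Let $Y_1,\dots,Y_m$ be i.i.d. vectors with $\|Y_i\|^2\le B$ and $\|\mathbb E\,Y_i\otimes Y_i\|\le1$. Then $\|\frac1m\sum_iY_i\otimes Y_i-\mathbb E\,Y_1\otimes Y_1\|\le\frac12$ with probability at least $1-4m^2e^{-m/(80B)}$.*

The bound does not involve the dimension, so it passes to separable Hilbert spaces by projection.

**Proposition 2** ([19], Theorem 11.3). *Let $V$ be a finite-dimensional linear space of functions. Let $f$ be the least squares fit in $V$ to $m$ examples, truncated to $[-M,M]$. Then, with an absolute constant $C$,*
$$\mathbb E\|f-f_\rho\|^2\le8\inf_{v\in V}\|v-f_\rho\|^2+CM^2\,\frac{(1+\log m)\dim V}{m}.$$

### 3.1. Exact rates

We treat both methods together and write $f=f_\rho$. An element $u=(h,c)$ of $\mathcal F^+=\mathcal H_K\oplus\mathbb R$ is regarded as the function $h+c$, and we put $|u|=\|h\|_K$. Let $\|\cdot\|_{\mathbf x}$ be the empirical $L_2$ norm, and
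$$\|u\|_\mu^2=\|u\|^2+\mu|u|^2,\qquad\|u\|_{\mathbf x,\mu}^2=\|u\|_{\mathbf x}^2+\mu|u|^2.$$
Define
$$R_\mu=\mu(T+\mu)^{-1},\qquad\tilde R_\mu=\mu(L+\mu)^{-1}P.$$
Take $(\mathcal F,Q_\mu)=(\mathcal H_K,R_\mu)$ for regression and $(\mathcal F,Q_\mu)=(\mathcal F^+,\tilde R_\mu)$ for ranking. In both cases the minimum of $\|v-u\|^2+\mu|u|^2$ over $u\in\mathcal F$ equals $\langle v,Q_\mu v\rangle$, and the minimizer has residual $v-u=Q_\mu v$.

Let $G$ be the matrix $(K(x_i,x_j)/m)$ for regression, and its compression to vectors of mean zero for ranking. The empirical counterpart of $Q_\mu$ is $\hat Q_\mu=\mu(G+\mu)^{-1}$. For ranking, $\hat Q_\mu$ and $\omega_\lambda(G)$ are extended by zero on constant vectors.

By (1) we may shift $f^{\rm rank}_{\mathbf z}$ so that its sample mean is $\bar y$. The singular value decomposition of the sampling operator, centered in the case of ranking, then gives
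$$f_{\mathbf z}=[\bar y]+\sum_j\hat\mu_jg_\lambda(\hat\mu_j)\langle\mathbf y,\hat e_j\rangle_{\mathbf x}\,\hat e_j.\tag{5}$$
The bracket is present only for ranking, and $\hat\mu_j$ are the positive eigenvalues of $G$. The elements $\hat e_j\in\mathcal F$ are orthonormal for $\|\cdot\|_{\mathbf x}$ and orthogonal for $|\cdot|$, with $|\hat e_j|^2=1/\hat\mu_j$. Put $\bar f=\mathbb E[f_{\mathbf z}|\mathbf x]$. On the sample, $f-\bar f=\omega_\lambda(G)f$. Moreover,
$$\tfrac12\mathcal R^\bullet(\lambda)=\|P(f-\bar f)\|^2+\mathcal V,\qquad\mathcal V=\mathbb E\big[\|P(f_{\mathbf z}-\bar f)\|^2\,\big|\,\mathbf x\big].$$

Let $\nu=m^{-\vartheta}$ with $0<\vartheta<1/a$. Apply Proposition 1 and (A3) to the evaluation functionals on $(\mathcal F^+,\|\cdot\|_\nu)$. With probability tending to one,
$$\tfrac12\|u\|_\mu^2\le\|u\|_{\mathbf x,\mu}^2\le2\|u\|_\mu^2\qquad\text{for all }u\in\mathcal F^+,\ \mu\ge\nu.\tag{6}$$

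**Lemma 3.** *Assume (A1)–(A3), and let $\epsilon>0$ and $\lambda=\lambda_m\to0$. With probability tending to one, $\mathcal V\ge c\max\{\lambda,\nu\}^{-1/b+\epsilon}/m$. If $\lambda\ge\nu$, then $\mathcal V=O_P(\lambda^{-1/b-\epsilon}/m)$, even when $P$ is omitted from the definition of $\mathcal V$.*

**Proof.** By (5), $m\mathcal V$ lies between $\sigma^2$ and $M^2$ times $\sum_j(\hat\mu_jg_\lambda(\hat\mu_j))^2\|P\hat e_j\|^2$.

If $\lambda\ge\nu$, then (6) gives $\|\hat e_j\|^2\le2(1+\lambda/\hat\mu_j)$. So the sum, with or without $P$, is at most
$$C\sum_j\frac{\hat\mu_j}{\hat\mu_j+\lambda}\le C\,{\rm tr}\,T_{\mathbf x}(T_{\mathbf x}+\lambda)^{-1}.$$
By concavity, the expectation of this trace is at most $\sum_j\mu_j/(\mu_j+\lambda)=O(\lambda^{-1/b-\epsilon})$. The term $\bar y$ contributes $O(1/m)$.

For the lower bound take $\lambda'=C_1\max\{\lambda,\nu\}$, where $C_1\ge4$ is so large that $tg_\lambda(t)\ge\frac12$ for $t\ge\lambda'$. On the span of the eigenfunctions of $T$ with $\mu_j\ge4\lambda'$, (6) gives $\|h\|_{\mathbf x}^2\ge\lambda'\|h\|_K^2$. By the min-max principle, the number $J$ of eigenvalues $\hat\mu_j\ge\lambda'$ is at least $\#\{j:\mu_j\ge4\lambda'\}-1$.

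On the span of the corresponding $\hat e_j$, (6) gives $\|u\|^2\ge\frac14\|u\|_{\mathbf x}^2$. Since $Pu=u$ on a subspace of codimension at most one, the sum of $\|P\hat e_j\|^2$ over these $j$ is at least $(J-1)/4$. Now use (A2). □

Next fix a finite $r$ with $0<r\le r^\bullet$ and $2r+1/b\ge a$. Put
$$\theta_0=(2r+1/b)^{-1}\le1/a,\qquad\alpha_0=\Phi(r)=2r\theta_0=1-\theta_0/b.$$
We write $U\approx U'$ if, for every $\alpha<\alpha_0$, each side is at most a constant times the other plus $O_P(m^{-\alpha/2})$.

**Lemma 4.** *Let $m^{-\theta}\le\lambda_m\le1$ with $\theta<\theta_0$, and let $q\in\mathbb N$. Then, uniformly in $c\in\mathbb R$,*
$$\|f-\bar f-c\|\approx\|\omega_\lambda(G)f-c\|_{\mathbf x},\tag{7}$$
$$\|Q_\lambda^qf-c\|\approx\|\hat Q_\lambda^qf-c\|_{\mathbf x}.\tag{8}$$

**Proof.** Fix $\alpha<\alpha_0$. By (4), $D:=\langle f,Q_\nu f\rangle\le\nu^{\min\{2r,1\}-o(1)}$. Since $\min\{2r,1\}/a\ge\alpha_0$, we can choose $\vartheta\in(\theta,1/a)$ such that $D=O(m^{-\alpha})$.

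The minimizer $u_\nu=f-Q_\nu f$ satisfies $\|f-u_\nu\|^2+\nu|u_\nu|^2=D$. The same expression with the empirical norm is $O_P(D)$, and it bounds $\langle f,\hat Q_\nu f\rangle_{\mathbf x}$ from above. Applying (6) to $u-u_\nu$, we get for all $u\in\mathcal F^+$
$$\|f-u\|\le\sqrt2\,\|f-u\|_{\mathbf x}+\sqrt{2\nu}\,|u|+O_P(\sqrt D),\tag{9}$$
and the same with the two norms interchanged. For $u=\bar f+c$,
$$\nu|u|^2=\nu\sum_j\hat\mu_jg_\lambda(\hat\mu_j)^2\langle f,\hat e_j\rangle_{\mathbf x}^2\le C\langle f,\hat Q_\nu f\rangle_{\mathbf x}=O_P(D).$$
This proves (7). The same computation with $\rho_X$ in place of the empirical measure gives $\nu|u|^2\le CD$ for $u=f-Q_\lambda^qf+c$. Hence $\|Q_\lambda^qf-c\|\approx\|Q_\lambda^qf-c\|_{\mathbf x}$.

It remains to compare $Q_\lambda^qf$ with $\hat Q_\lambda^qf$ on the sample. Let $v=Q_\lambda^jf$ with $j\ge0$, and let $u,\hat u\in\mathcal F$ be the population and empirical minimizers for $v$. Subtracting their normal equations gives
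$$\langle\hat u-u,\varphi\rangle_{\mathbf x,\lambda}=\langle Q_\lambda v,\varphi\rangle_{\mathbf x}-\langle Q_\lambda v,\varphi\rangle,\qquad\varphi\in\mathcal F.$$
The right side is an average of $m$ independent centered functionals of $\varphi$. By (A3), each has expected squared norm at most $C\lambda^{-a}\|Q_\lambda v\|^2$ on $(\mathcal F,\|\cdot\|_\lambda)$. Therefore, by (6),
$$\|\hat Q_\lambda v-Q_\lambda v\|_{\mathbf x}^2=O_P\big(\lambda^{-a}\|Q_\lambda f\|^2/m\big).$$
If $2r>a$, this is $O_P(1/m)$ by (4). Otherwise it is $O_P(m^{\theta_0(a-2r)-1+\epsilon})$ for every $\epsilon>0$, hence $O_P(m^{-\alpha})$. Finally,
$$\hat Q_\lambda^qf-Q_\lambda^qf=\sum_{j<q}\hat Q_\lambda^{q-1-j}(\hat Q_\lambda-Q_\lambda)Q_\lambda^jf$$
on the sample, and $\hat Q_\lambda$ is a contraction. □

**Theorem 5.** *Assume (A1)–(A3). Let the family have qualification $p$, and suppose that $r=\min\{r^\bullet,p\}$ satisfies $r>0$ and $2r+1/b\ge a$. For regression with $p<\infty$, suppose also that $f_\rho$ is not a multiple of $T^p\mathbf 1$. Then*
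$$\alpha^\bullet=\Phi(r).$$
*If $r<\infty$ and $0<\theta<\theta_0$, the choice $\lambda_m\asymp m^{-\theta}$ has exponent exactly $2r\theta$.*

**Proof.** Let first $r<\infty$.

*Upper bound.* Let $\lambda\asymp m^{-\theta}$ with $\theta<\theta_0$, and take an integer $q$ with $r\le q\le p$. Then
$$\|\omega_\lambda(G)f\|_{\mathbf x}\le C\|\hat Q_\lambda^qf\|_{\mathbf x}\approx\|Q_\lambda^qf\|\le\lambda^{r-o(1)}.$$
By (7) and Lemma 3, the exponent is at least $2r\theta$. This argument bounds the full $L_2$ error, and of the target it uses only $r\le r^\bullet$.

*Lower bound for large parameters.* Let a parameter choice satisfy $\lambda_m\ge m^{-\theta}$ for large $m$, where $\theta<\theta_0$. Suppose that its risk is $O_P(m^{-\alpha})$ with $2r\theta<\alpha<\alpha_0$. By (7), there is a random constant $c$ with
$$\|\omega_\lambda(G)f-c\|_{\mathbf x}=O_P(m^{-\alpha/2}).\tag{10}$$

Let $p<\infty$. Then (8) gives $\|PQ_\lambda^pf\|=O(m^{-\alpha/2})$, and we claim that $P$ can be dropped. For ranking this is clear. For regression, suppose that $\|PR_\lambda^pf\|/\|R_\lambda^pf\|\to0$ along some sequence $\lambda\to0$. Then $R_\lambda^pf/\|R_\lambda^pf\|\to\pm\mathbf 1$ along a subsequence. Applying $(T+\lambda)^p$ shows that $f$ is a multiple of $T^p\mathbf 1$, which was excluded. Since $\|Q_\mu^pf\|$ increases with $\mu$, we conclude that $\|Q_\mu^pf\|=O(\mu^{\alpha/(2\theta)})$. This contradicts (4).

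Let $p=\infty$. We first remove $c$ from (10). For ranking, $\omega_\lambda(G)f$ is orthogonal to constants. For regression, apply $G^q$ and use
$$\|G^q\omega_\lambda(G)f\|_{\mathbf x}\le\gamma_qM\lambda^q,\qquad\|G^q\mathbf 1\|_{\mathbf x}\ge\langle\mathbf 1,G\mathbf 1\rangle_{\mathbf x}^q\to\langle\mathbf 1,T\mathbf 1\rangle^q>0.$$
For large $q$ this yields $c=O_P(m^{-\alpha/2})$.

Now put $\mu=m^{-\theta'}$ with $\theta<\theta'<\alpha/(2r)$. For $t\le\lambda/(2\gamma)$ we have $|\omega_\lambda(t)|\ge\frac12$. For larger $t$ we have $(\mu/(t+\mu))^q\le(2\gamma\mu/\lambda)^q=O(1/m)$, if $q>r$ is large enough. Hence $\|\hat Q_\mu^qf\|_{\mathbf x}=O_P(m^{-\alpha/2})$. By (8), $\|Q_\mu^qf\|=O(\mu^{\alpha/(2\theta')})$, which again contradicts (4).

So the exponent of such a choice is at most $2r\theta$.

*Arbitrary parameters.* Suppose that some choice has risk $O_P(m^{-\alpha})$ with $\alpha_0<\alpha<1$. Pick $\theta$ with $(1-\alpha)b<\theta<\theta_0$. Lemma 3 with $\nu=m^{-\theta}$ forces $\lambda_m\ge m^{-\theta}$ for large $m$. The exponent is then at most $2r\theta<\alpha_0$, a contradiction.

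If $r=\infty$, use the upper bound with arbitrarily large finite $r$, together with $\mathcal V\ge c/m$. □

**Remark 1.** The condition $2r+1/b\ge a$ is automatic for $r\ge\frac12$. Thus (A3) is no restriction for targets in $\mathcal H_K$, the case considered in [2].

### 3.2. Comparison of the two methods

We now relate $r^{\rm rank}$ to $r^{\rm reg}$. This needs only (A1). Put
$$w=PT\mathbf 1,\qquad F(\lambda)=\langle\mathbf 1,(T+\lambda)^{-1}\mathbf 1\rangle.$$
For $v\in\mathcal L$ let $\xi(\lambda)=\langle v,(T+\lambda)^{-1}\mathbf 1\rangle$ and $\beta=\xi/F$. The function $u=R_\lambda(v-\beta\mathbf 1)$ has mean zero, and $(T+\lambda)u=\lambda(v-\beta\mathbf 1)$. Applying $P$ shows that
$$\tilde R_\lambda v=R_\lambda v-\beta(\lambda)R_\lambda\mathbf 1.\tag{11}$$
The choice $v=(T+\lambda)\mathbf 1$ gives
$$\tilde R_\lambda w=-\frac{PR_\lambda\mathbf 1}{F(\lambda)},\qquad\langle w,(L+\lambda)^{-1}w\rangle=\langle\mathbf 1,T\mathbf 1\rangle+\lambda-\frac1{F(\lambda)}.\tag{12}$$
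We also have
$$Lv=Tv-\langle Tv,\mathbf 1\rangle\mathbf 1\quad(v\in P\mathcal L),\qquad PTv=LPv+\langle v,\mathbf 1\rangle w\quad(v\in\mathcal L).\tag{13}$$
If $Te=\mu e$, then (13) gives $(\mu-L)Pe=\langle e,\mathbf 1\rangle w$. Consequently,
$$\iota_L(Pe)=\iota_L(w)\quad\text{for every eigenfunction $e$ of $T$ with nonzero mean.}\tag{14}$$

We say that *the constant has smoothness $s\in(0,\infty]$* if $\iota_T(\mathbf 1)=s$ and the lower limit in (3) is a limit. In this case we put
$$s^*=\max\{s,1-s\}.$$

**Lemma 6.** *If the constant has smoothness $s$, then $\iota_L(w)=s^*$.*

**Proof.** By (4), $\|R_\lambda^q\mathbf 1\|=\lambda^{\min\{s,q\}+o(1)}$.

Let $s\le\frac12$. Then $\lambda F=\|R_\lambda^{1/2}\mathbf 1\|^2=\lambda^{2s+o(1)}$, and
$$\|PR_\lambda\mathbf 1\|^2=\|R_\lambda\mathbf 1\|^2-(\lambda F)^2=\lambda^{2s+o(1)}.$$
By (12), $\|\tilde R_\lambda w\|=\lambda^{1-s+o(1)}$, and (4) gives the claim.

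Let $\frac12<s<\infty$ and $\eta=2s-1$. Then $F$ has a finite positive limit at $0$, and
$$|F^{(j)}(\lambda)|=j!\,\lambda^{-j-1}\|R_\lambda^{(j+1)/2}\mathbf 1\|^2=\lambda^{\min\{\eta,j\}-j+o(1)}.$$
Fix an integer $n>\eta+1$. The derivative $(1/F)^{(n)}$ is the sum of $-F^{(n)}/F^2$ and of multiples of $F^{-k-1}F^{(n_1)}\cdots F^{(n_k)}$, where $k\ge2$, $n_i\ge1$ and $\sum n_i=n$. For these terms $\sum_i\min\{\eta,n_i\}\ge\eta+\min\{\eta,1\}$, so the first term dominates. Differentiating the second identity in (12) $n$ times, we obtain
$$n!\,\lambda^{-n-1}\|\tilde R_\lambda^{(n+1)/2}w\|^2=|(1/F)^{(n)}|=\lambda^{\eta-n+o(1)}.$$
By (4), $\iota_L(w)=s$.

If $s=\infty$, all derivatives of $F$ and of $1/F$ are bounded near $0$, and the same identity gives $\iota_L(w)=\infty$. □

The next lemma says that the two smoothness scales agree modulo the span of $\mathbf 1,T\mathbf 1,T^2\mathbf 1,\dots$

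**Lemma 7.** *Let the constant have smoothness $s$. Let $f\in\mathcal L$ and $0\le r<\infty$.*

*(i) If $\iota_L(Pf)>r$, there is a polynomial $\pi$ with $\iota_T(f-\pi(T)\mathbf 1)\ge r$.*

*(ii) If $\iota_T(f)>r$, there is a polynomial $\pi$ with $\iota_L(Pf-\pi(L)w)\ge r$.*

**Proof.** Write $r=k+t$ with an integer $k$ and $0\le t<1$, and put $\bar s=\min\{s,1\}$. We have
$$\|R_\lambda\mathbf 1\|=\lambda^{\bar s+o(1)},\qquad\lambda F\ge\|R_\lambda\mathbf 1\|^2.$$
We also use an elementary fact. If $|\lambda\varphi'(\lambda)|\le\lambda^{\kappa-o(1)}$ as $\lambda\to0$, then $|\varphi(\lambda)-c|\le\lambda^{\kappa-o(1)}$ for some constant $c$. Indeed, take $c=\varphi(0+)$ if $\kappa>0$, and $c=\varphi(1)$ otherwise.

(i) Write $Pf=L^kv$ with $v\in P\mathcal L$ and $\iota_L(v)\ge t$. Differentiate the identity $\langle v-\beta\mathbf 1,(T+\lambda)^{-1}\mathbf 1\rangle=0$ and use (11). This gives
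$$|\lambda\beta'(\lambda)|=\frac{|\langle\tilde R_\lambda v,R_\lambda\mathbf 1\rangle|}{\lambda F}\le\frac{\|\tilde R_\lambda v\|}{\|R_\lambda\mathbf 1\|}\le\lambda^{t-\bar s-o(1)}.$$
Hence, for some $c$, the function
$$R_\lambda(v-c\mathbf 1)=\tilde R_\lambda v+(\beta-c)R_\lambda\mathbf 1$$
has norm at most $\lambda^{t-o(1)}$. So $\iota_T(v-c\mathbf 1)\ge t$. By (13), $f-T^k(v-c\mathbf 1)$ has the form $\pi(T)\mathbf 1$.

(ii) Write $f=T^kv$ with $\iota_T(v)\ge t$. Then
$$|\lambda\xi'(\lambda)|=\frac{|\langle R_\lambda v,R_\lambda\mathbf 1\rangle|}{\lambda}\le\lambda^{t+\bar s-1-o(1)},$$
while (12) gives $\|\tilde R_\lambda w\|\le\lambda/\|R_\lambda\mathbf 1\|\le\lambda^{1-\bar s-o(1)}$. Applying $P$ to (11) and using (12), we get
$$\tilde R_\lambda(v-cw)=PR_\lambda v+(\xi-c)\tilde R_\lambda w.$$
For a suitable $c$ this has norm at most $\lambda^{t-o(1)}$, so $\iota_L(Pv-cw)\ge t$. By (13), $Pf-L^k(Pv-cw)$ has the form $\pi(L)w$. □

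We can now state the main result.

**Theorem 8.** *Assume (A1).*

*(a) For every kernel and distribution, $r^{\rm rank}\ge\min\{r^{\rm reg},\frac12\}$.*

*(b) For every $b>1$, each pair $(r^{\rm reg},r^{\rm rank})\in(0,\infty]^2$ that obeys (a) is realized by a continuous kernel on $[0,1]$ and a distribution for which Theorem 5 applies to both methods and all $p$.*

*(c) If the constant has smoothness $s$, then*
$$r^{\rm reg}<r^{\rm rank}\ \Longrightarrow\ r^{\rm reg}\in\{s,s+1,s+2,\dots\},$$
$$r^{\rm rank}<r^{\rm reg}\ \Longrightarrow\ r^{\rm rank}\in\{s^*,s^*+1,s^*+2,\dots\}.$$
*In particular, the two indices agree for all targets if $s=\infty$.*

*(d) If the constant has smoothness $s<\infty$, the first value in each list is the typical one. In the linear space $\{f:\iota_L(Pf)>s\}$, we have $\iota_T(f)=s$ outside a hyperplane. In the linear space $\{f:\iota_T(f)>s^*\}$, we have $\iota_L(Pf)=s^*$ outside a hyperplane.*

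**Proof.** (a) Since $\mathcal H_K\subset\mathcal F^+$, the variational description of the resolvents gives $\langle f,\tilde R_\lambda f\rangle\le\langle f,R_\lambda f\rangle$. Apply (4) with $q=\frac12$.

(c) Let $r^{\rm reg}<r<r^{\rm rank}$. By Lemma 7(i), $f_\rho=\pi(T)\mathbf 1+u$ with $\iota_T(u)\ge r$. Hence $\pi\ne0$ and $r^{\rm reg}=\iota_T(\pi(T)\mathbf 1)=s+k$, where $k$ is the order of vanishing of $\pi$ at $0$. The second implication follows in the same way from Lemma 7(ii) and Lemma 6.

(d) By Lemma 7(i), each $f$ in the first space can be written as $c\mathbf 1+u$ with $\iota_T(u)>s$. The coefficient $c$ is unique and linear in $f$. It equals $1$ for $f=\mathbf 1$, which belongs to the space. Finally, $\iota_T(f)=s$ exactly when $c\ne0$.

In the second space, likewise, $Pf=cw+u$ with $\iota_L(u)>s^*$. Here $c=1$ for $f=T\mathbf 1$, which belongs to the space because $s+1>s^*$.

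(b) Let $\rho_X$ be uniform on $[0,1]$, and put $\phi_0=\mathbf 1$, $\phi_j(x)=\sqrt2\cos\pi jx$. For $0<s<\infty$ define the continuous function
$$v=Z^{-1}\sum_{k\ge0}2^{-kbs}\phi_{2^k},$$
with $Z$ chosen so that $\|v\|=1$. The reflection $Uh=h-\langle h,\mathbf 1-v\rangle(\mathbf 1-v)$ exchanges $v$ and $\mathbf 1$. The functions $e_j=U\phi_j$ are continuous and uniformly bounded, and they form an orthonormal basis. Put
$$K(x,x')=\sum_{j\ge0}(j+1)^{-b}e_j(x)e_j(x').$$
Since $\mathbf 1=Z^{-1}\sum_k2^{-kbs}e_{2^k}$, we have $\|E_T(\lambda)\mathbf 1\|\asymp\lambda^s$. So the constant has smoothness $s$.

We check (A3) with $a=1/b$. On $\mathcal H_K$, the Cauchy–Schwarz inequality gives
$$\|h\|_\infty^2\le C\sum_j\frac{\mu_j}{\mu_j+\mu}\,\|h\|_\mu^2\le C\mu^{-1/b}\|h\|_\mu^2.$$
The orthogonal complement of $\mathcal H_K$ in $(\mathcal F^+,\|\cdot\|_\mu)$ is spanned by $R_\mu\mathbf 1$. Summing its lacunary series gives
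$$\|R_\mu\mathbf 1\|_\infty\le\mu^{\min\{s,1\}-o(1)}\le\mu^{-o(1)}\|R_\mu\mathbf 1\|_\mu.$$
Thus (A3) holds with $a=1/b$, and $2r+1/b\ge a$ for all $r$.

The functions $e_{3\cdot2^k}$ have mean zero, so they are eigenfunctions of both $T$ and $L$. Hence $u_r=\sum_{k\ge0}2^{-kbr}e_{3\cdot2^k}$, with $u_\infty=e_3$, has index $r$ for both operators. Choose $s$ and the target as follows.

- If $r^{\rm reg}=r^{\rm rank}=r$, take any $s$ and $f_\rho=u_r$.
- If $r^{\rm reg}<r^{\rm rank}$, take $s=r^{\rm reg}$ and $f_\rho=\mathbf 1+u_{r^{\rm rank}}$.
- If $\frac12\le r^{\rm rank}<r^{\rm reg}$, take $s=r^{\rm rank}$ and $f_\rho=e_1+u_{r^{\rm reg}}$. By (14) and Lemma 6, $\iota_L(Pe_1)=s^*=s$.

These targets are bounded and have the required indices. None is a multiple of $\mathbf 1$ or of $T^p\mathbf 1$, since each has a nonzero coefficient at $e_3$. It remains to let $y=f_\rho(x)\pm1$ with equal probabilities. □

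Theorems 5 and 8 together answer the question raised in [2].

**Corollary 9.** *Fix $b>1$ and a family of qualification $p$. Over the problems for which Theorem 5 applies to both methods, the set of pairs $(\alpha^{\rm reg},\alpha^{\rm rank})$ is exactly*
$$\Big\{(\alpha,\alpha')\in(0,\Phi(p)]^2:\ \alpha'\ge\min\Big\{\alpha,\frac b{b+1}\Big\}\Big\}.$$
*If the constant has smoothness $s$ and the exponents differ, then for some integer $k\ge0$ the smaller one equals $\Phi(s+k)$ if it belongs to regression, and $\Phi(s^*+k)$ if it belongs to ranking.*

**Proof.** The function $\Phi$ is strictly increasing, $\Phi(\frac12)=b/(b+1)$, and $p\ge1$. □

**Remark 2.** For $p=1$ the corollary gives $\alpha^{\rm rank}\ge\frac34\alpha^{\rm reg}$, and letting $b\to1$ shows that $\frac34$ is best possible. No such inequality holds in the other direction.

**Remark 3.** For translation invariant kernels on a torus and dot-product kernels on a sphere, with uniform inputs, $\mathbf 1$ is an eigenfunction of $T$. Then $s=\infty$, so these standard examples cannot reveal the gap.

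### 3.3. A method free of both obstructions

Lemma 7 suggests the index
$$r^\sharp=\sup_\pi\,\iota_T(f_\rho-\pi(T)\mathbf 1),$$
where $\pi$ ranges over all polynomials. If the constant has a smoothness, that lemma gives $r^\sharp\ge\max\{r^{\rm reg},r^{\rm rank}\}$.

Let $m\ge3$, $n=\lceil\log m\rceil$ and $\Lambda=\{2^{-i}:0\le i\le n^2\}$. Let $V$ be the span of $\mathbf 1$ and of the functions
$$(T_{\mathbf x}+\lambda)^{-j}d_{\mathbf z},\qquad(T_{\mathbf x}+\lambda)^{-j}k_{\mathbf x},\qquad1\le j\le n,\ \lambda\in\Lambda.$$
Thus $V$ is generated by iterated ridge regressions on the labels $y_i$ and on the constant label $1$. Let $f^\sharp$ be the least squares fit in $V$ to $m$ further examples, truncated to $[-M,M]$. Put $\mathcal R^\sharp=\mathbb E[\mathcal E(f^\sharp)-\mathcal E(f_\rho)|\mathbf x]$.

**Theorem 10.** *For every bounded kernel and every distribution,*
$$\mathcal R^\sharp\le8\min\mathcal R^\bullet(\lambda)+CM^2\,\frac{\log^4m}{m},$$
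*where the minimum is over both methods, all qualifications $p\le n$ and all $\lambda\in\Lambda$. If (A1)–(A3) hold, $r^\sharp>0$ and $2r^\sharp+1/b>a$, then $\mathcal R^\sharp=O_P(m^{-\alpha})$ for every $\alpha<\Phi(r^\sharp)$.*

**Proof.** Starting from zero, the regression iterates $u_j$ and the ranking iterates $\tilde u_j$ satisfy
$$(T_{\mathbf x}+\lambda)u_j=d_{\mathbf z}+\lambda u_{j-1},\qquad(T_{\mathbf x}+\lambda)\tilde u_j=d_{\mathbf z}+\lambda\tilde u_{j-1}+\big(\langle k_{\mathbf x},\tilde u_j\rangle_K-\bar y\big)k_{\mathbf x}.$$
By induction both lie in $V$ for $j\le n$. Since $\dim V=O(\log^3m)$, the first claim follows from Proposition 2, applied conditionally on $\mathbf z$.

For the second claim choose a finite $r<r^\sharp$ with $\Phi(r)>\alpha$ and $2r+1/b\ge a$. Take $\pi(t)=\sum_i\pi_it^i$ with $\iota_T(f_\rho-\pi(T)\mathbf 1)\ge r$, and an integer $p\ge\max\{r,\deg\pi\}$. Put
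$$\psi=\sum_{i\ge1}\pi_iT^i\mathbf 1\in\mathcal H_K,\qquad\hat\psi=\sum_{i\ge1}\pi_iT_{\mathbf x}^{i-1}k_{\mathbf x}.$$
Both $T_{\mathbf x}$ and $k_{\mathbf x}$ are averages of bounded independent elements of Hilbert spaces, so $\|\hat\psi-\psi\|_K=O_P(m^{-1/2})$. For the family of qualification $p$, $\lambda\in\Lambda$ and large $m$, the function
$$\pi_0\mathbf 1+g_\lambda(T_{\mathbf x})(d_{\mathbf z}-\pi_0k_{\mathbf x})+\omega_\lambda(T_{\mathbf x})\hat\psi$$
belongs to $V$. Replacing $\hat\psi$ by $\psi$ changes it by $O_P(m^{-1/2})$. After this replacement it equals $\pi(T)\mathbf 1$ plus the regression estimator for the bounded outputs $y_i-(\pi(T)\mathbf 1)(x_i)$.

The target of these outputs has index at least $r$. By the upper bound in the proof of Theorem 5, a suitable $\lambda\in\Lambda$ gives conditional mean squared error $O_P(m^{-\alpha})$. Proposition 2 completes the proof. □

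## 4. Illustrations

### 4.1. Academic example

Let $K(x,x')=\min\{x,x'\}$ on $[0,1]$, with uniform inputs. The eigenfunctions of $T$ are $\sqrt2\sin((j-\frac12)\pi x)$, and $b=2$. The inequality $\|u\|_\infty^2\le\|u\|^2+2\|u\|\|u'\|$ gives (A3) with $a=\frac12$. The coefficients of $\mathbf 1$ are of order $1/j$, so $s=\frac14$ and $s^*=\frac34$.

The identity $T\cos\pi x=(\cos\pi x-1)/\pi^2$ shows that $\cos\pi x$ is an eigenfunction of $L$, and that its $T$-index is that of $\mathbf 1$. The $L$-index of $\sin(\pi x/2)$ is given by (14). Table 1 lists the resulting exponents.

| Target | $(r^{\rm reg},r^{\rm rank})$ | Regression, $p=1$ | Regression, $p=\infty$ | Ranking, $p=1$ | Ranking, $p=\infty$ | $f^\sharp$ |
|---|---|---|---|---|---|---|
| $\cos\pi x$ | $(1/4,\infty)$ | 1/2 | 1/2 | 4/5 | 1 | 1 |
| $\sin(\pi x/2)$ | $(\infty,3/4)$ | 4/5 | 1 | 3/4 | 3/4 | 1 |
| $1+\sin(\pi x/2)$ | $(1/4,3/4)$ | 1/2 | 1/2 | 3/4 | 3/4 | 1 |

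Table 1: Exact exponents from Theorem 5, and the exponent guaranteed by Theorem 10.

The first target has mean zero, so the advantage of ranking does not come merely from centering the outputs. In the last row $f^\sharp$ is polynomially faster than both methods, whatever their qualification.

### 4.2. The Gaussian kernel

The experiments of [2] use a Gaussian kernel, for which (A2) fails. The obstruction is nevertheless visible in the source condition. Take uniform inputs on $[0,1]$.

Since $\mathbf 1\notin\mathcal H_K$ [20], we have $F(\lambda)\to\infty$. On the other hand, a fixed multiple of $\int_{-A}^AK(\cdot,x)\,dx$ has squared $\mathcal H_K$ norm $O(A)$ and approximates $\mathbf 1$ to within $O(e^{-cA^2})$. As $F(\lambda)=\min_h(\lambda^{-1}\|\mathbf 1-h\|^2+\|h\|_K^2)$, this gives $F(\lambda)=O(\sqrt{\log(1/\lambda)})$.

If $\iota_L(w)>\frac12$, then $\langle w,(L+\lambda)^{-1}w\rangle$ is Hölder continuous at $\lambda=0$. By (12), $1/F$ would then decay polynomially, which is false. So $\iota_L(w)\le\frac12$.

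The leading eigenfunction of $T$ is positive. By (14), it belongs to none of the classes $W_{r,R}$, $r>0$, of [2, 3], although it satisfies every Hölder source condition for regression.

### 4.3. Pairwise misranking in a recommender model

Let $X$ consist of items $i_1,i_2,\dots$ and an interval $I=[-1,1]$. The items have probabilities $\mu_j\propto j^{-b}$ of total mass $\frac12$, and the remaining mass is uniform on $I$. Let $K(i_j,i_k)=\delta_{jk}$, let $K(x,x')=1+xx'$ on $I$, and let $K=0$ between the two parts. The outputs are $f_\rho(x)$ plus independent noise uniform on $[-1,1]$, where
$$f_\rho(i_j)=\tau,\qquad f_\rho(x)=\tau+x+\tfrac12\quad(x\in I).$$
The parameter $\tau$ only moves the origin of the rating scale.

Let $\mathcal M(h)$ be the probability that $h$ misranks a random pair, with ties counted as one half, minus the smallest possible value of this probability.

**Proposition 11.** *Let $p=1$. Over the choices $\lambda_m=m^{-\theta}$, $\theta>0$, the supremum of the exponents of $\mathbb E[\mathcal M(f_{\mathbf z})|\mathbf x]$ is*

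- *$\frac{b+1}{b+2}$ for ranking, for every $\tau$;*
- *$\frac{b-1}{b}$ for regression, if $\tau\ne0$;*
- *at least $\frac{2b}{2b+1}$ for regression, if $\tau=0$.*

Since $\frac{b-1}b<\frac{b+1}{b+2}<\frac{2b}{2b+1}$, a shift of all ratings by a constant changes which method is polynomially better.

**Proof.** For small $\lambda$ we have $\|E_T(\lambda)\mathbf 1\|^2=\sum_{\mu_j\le\lambda}\mu_j\asymp\lambda^{1-1/b}$. So $s=\frac{b-1}{2b}$ and $s^*=\frac{b+1}{2b}$, and $2s+1/b=1$ allows us to take $a=1$.

The function $x1_I$ is an eigenfunction of $T$ and of $L$. The function $1_I$ is an eigenfunction of $T$ with nonzero mean. Hence $r^{\rm rank}=s^*$, while $r^{\rm reg}=s$ for $\tau\ne0$ and $r^{\rm reg}=\infty$ for $\tau=0$. By Theorem 5, the three stated numbers are the exponents of $\mathcal R^\bullet$. It remains to compare $\mathcal M$ with $\mathcal R^\bullet$.

For our noise,
$$\mathcal M(h)\asymp\mathbb E\Big[|f_\rho(x)-f_\rho(x')|\,1_{\{(h(x)-h(x'))(f_\rho(x)-f_\rho(x'))\le0\}}\Big].$$
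Let $h=f_{\mathbf z}$ as in (5), and $\Delta=P(h-f_\rho)$. Since $\Delta$ is affine on $I$, $\sup_I|\Delta|\le C\|\Delta\|$. A pair that contributes to $\mathcal M(h)$ contains a point $x'\in I$ and satisfies $|f_\rho(x)-f_\rho(x')|\le|\Delta(x)|+C\|\Delta\|$. Integration over $x'$ gives $\mathcal M(h)\le C\|\Delta\|^2$. So the three exponents are at least as large as stated.

For the converse, we work on the event that the matrix $\frac1m\sum_{x_i\in I}(1,x_i)^T(1,x_i)$ is bounded below by a small positive constant. Its probability tends to one. Since $\|h\|_{\mathbf x}\le M$, the value $h(0)$ and the slope $\zeta$ of $h$ on $I$ are bounded.

Let $c$ be the offset of $h$, which is zero for regression. If item $i_j$ occurs $N_j$ times with mean output $\bar y_j$, then
$$h(i_j)=c+t_j(\bar y_j-c),\qquad t_j=\frac{N_j}{N_j+m\lambda}.$$
For ranking, varying $c$ with the fitted values held fixed gives $\sum_jt_j(\bar y_j-c)+h(0)-c=0$. So $c$ is a convex combination of bounded numbers, and $h$ is uniformly bounded. The two normal equations on $I$ now yield $\mathbb E[(\zeta-1)^2|\mathbf x]\le C(\lambda^2+1/m)$.

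Put $\Delta_j=h(i_j)-h(-\frac12)$. If $\zeta>0$, item $i_j$ is misranked against every $x\in I$ for which $x+\frac12$ lies between $0$ and $\Delta_j/\zeta$. If $\zeta\le0$, then $\mathcal M(h)$ is bounded below by a positive constant. In both cases $\sum_j\mu_j\Delta_j^2\le C\mathcal M(h)$. Also $\|\Delta\|^2\le\sum_j\mu_j\Delta_j^2+C(\zeta-1)^2$. Therefore
$$\mathcal R^\bullet(\lambda)\le C\,\mathbb E[\mathcal M(f_{\mathbf z})|\mathbf x]+C(\lambda^2+1/m).$$

In the first two cases of the proposition the index $r$ is less than $1$. By Theorem 5, the exponent of $\mathcal R^\bullet(m^{-\theta})$ is at most $\min\{2r\theta,\Phi(r)\}$, which is less than $\min\{2\theta,1\}$. So the last term cannot account for it, and the exponent of the misranking error is at most $\Phi(r)$. □

**Remark 4.** Our lower bounds concern exponents and a priori parameter choices. Theorem 8(c) and (d) assume that the constant has a smoothness. For the misranking error we have proved that both separations occur, but we do not claim a general classification.
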